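# The Critical Sampling Rate of Analog-to-Digital Compression for Two Classes of Non-Gaussian Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kipnis, Eldar and Goldsmith found the least mean squared error in recovering a stationary Gaussian signal from linear samples under a bitrate constraint. They showed that the distortion-rate function is attained at a critical sampling rate, typically below the Nyquist rate, and suggested that the same may hold for non-Gaussian signals. We determine the critical rate of nonadaptive linear sampling in two non-Gaussian models.

The first model contains the Gaussian one. Its signals have independent coefficients in an orthonormal basis, drawn up to scale from finitely many discrete-continuous laws with almost everywhere continuous densities. We give distortion bounds that reduce to the known formula in the Gaussian case, and an exact formula for the critical rate. In this formula the sub-Gaussian variance proxy replaces the variance, and bandwidth is weighted by information dimension.

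The second model is a stationary Gaussian process plus a filtered jump process occupying the same band. Under mild boundedness and decay conditions on the spectra, any nonzero jump part raises the critical rate to the Landau rate at every positive bitrate. Below the critical rate we prove a strictly positive loss in both models, but we do not find its value for non-Gaussian signals.

## I. INTRODUCTION

Sampling theorems count the samples needed to recover a signal exactly. Once the samples are stored at a finite bitrate $R$, the error is at least the distortion-rate function (DRF) $D_X(R)$. It is then natural to ask how many samples are needed to attain this error.

Kipnis, Eldar and Goldsmith [1] call this problem analog-to-digital compression (ADX). For a stationary Gaussian signal with power spectral density (PSD) $S$, they proved that the least distortion under linear sampling at rate $f_s$ is

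$$
D^\star(f_s,R)=\sigma_X^2-\int_{F^\star}[S(f)-\theta]^+df,\qquad R=\frac12\int_{F^\star}\ln^+\frac{S(f)}{\theta}\,df. \tag{1}
$$

Here $F^\star$ is a set of Lebesgue measure $\mu(F^\star)=f_s$ on which $S$ is largest. It follows that the DRF is attained from the critical rate

$$
f_R=\mu\{f:S(f)>\theta\} \tag{2}
$$

onward, where $\theta$ is now the water level of $D_X(R)$. The conclusion of [1] suggests that a bitrate constraint may also save samples for non-Gaussian signals, such as sparse ones.

We first extend the theory to signals with independent coefficients whose laws, up to scale, are finitely many discrete-continuous mixtures with almost everywhere continuous densities. Section III gives the precise assumptions. We obtain upper and lower bounds on the distortion, both equal to (1) for Gaussian signals. We then prove that the DRF is attained if and only if $f_s$ is at least

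$$
f_R=\sum_j d_j\,\mu\{f:v_jS_j(f)>\theta\}. \tag{3}
$$

Here $S_j$ is the spectrum of the coefficients with the $j$th law, $d_j$ is the weight of the continuous part of that law, and $v_j$ is its sub-Gaussian variance proxy. The slope of the DRF at $R$ is $-2\theta$. Formula (2) is the case $d=v=1$.

By (3), a bitrate constraint saves no samples when the coefficients are not sub-Gaussian. Our second result shows that the same happens for a class of stationary processes. We add a filtered jump process to a Gaussian process occupying the same band. Under the spectral conditions of Section V, the critical rate is then the Landau rate, however weak the jumps are.

The closest earlier work is [1], its predecessor on uniform sampling [2], and the survey [3]. For exact recovery of i.i.d. discrete-continuous sources, Wu and Verdú [4] identified the optimal linear sampling rate with the information dimension; see [5], [6] for sources with memory. Quantized measurements of sparse vectors are studied in [7], [8] for random matrices, whereas our converses cover every nonadaptive linear sampler. Boda and Narayan [9] study compression after sampling a subset of the components of a source. Over the binary field, Ancheta showed that linear encoders miss the rate-distortion function; see [10] for this result and recent progress.

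Our proofs use the dual form of the rate-distortion problem [11], Stein's method [12], Marton's coupling inequality [13], the entropy form of the Brascamp–Lieb inequality [14] (see also [15]), and birth-death moves of the kind used to simulate point processes [16].

Section II explains the main mechanism in finite dimensions, and Section III formulates the problem. Section IV treats independent coefficients, Section V treats stationary signals with jumps, and Section VI concludes. Proofs are in the Appendix. Information is measured in nats.

## II. LOSSY COMPRESSION OF VECTORS WITH INDEPENDENT ENTRIES

Let $\zeta=(\zeta_1,\dots,\zeta_n)$ have independent entries. Let $U$ be a finite-valued function of $A\zeta$, where the matrix $A$ has rank at most $m$. Then

$$
I(\zeta;U)=\sum_k I(\zeta_k;U)+\Theta,\qquad \Theta=\mathbb E\,\mathrm{KL}\Big(P_{\zeta|U}\,\Big\|\,\prod_kP_{\zeta_k|U}\Big).
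$$

The distortion depends only on the conditional marginals. Hence $\Theta$ is wasted rate, and a nearly optimal code must have $\Theta=o(n)$.

Suppose the entries have a smooth density, and let $s_k$ be the score of $\zeta_k$. Since $U$ is constant along $\ker A$, the vector $\mathbb E[s|U]$ lies in the row space of $A$. Its covariance matrix therefore has rank at most $m$. If $\Theta=0$, this matrix is also diagonal, so at most $m$ entries of $\mathbb E[s|U]$ are nonzero. The following stable version of this observation controls the entire conditional law of each entry.

**Proposition 1.** *Let the $\zeta_k$ have density $b(x)\propto(1-x^2)^4$ on $[-1,1]$, and put $\Delta_k=\mathbb E\|P_{\zeta_k|U}-b\|_1$. There is an absolute constant $C_0$ such that, for every $\kappa>0$,*

$$
\sum_{k=1}^n\min\{\Delta_k,\kappa\}\le\kappa m+C_0\,n^{15/16}\Theta^{1/16}.
$$

Thus a nearly optimal message is informative about at most $m+o(n)$ entries. To treat other laws, we will decompose their continuous part into shifted and scaled copies of $b$.

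## III. PROBLEM FORMULATION AND PRELIMINARIES

### A. ADX Setting

A *linear sampler* for the horizon $T$ outputs $m_T$ random variables from the mean-square closed linear span of the observed signal. It may depend on $T$, but not on the realization. This class contains the bounded linear samplers of [1].

An encoder maps the samples to a message $U$ with at most $e^{TR}$ values, and a decoder maps $U$ to $\hat X$. The distortion is $T^{-1}\mathbb E\|X-\hat X\|^2$, where the norm is that of $L^2[0,T]$. For $f_s,R\in(0,\infty)$, let $D(f_s,R)$ be the infimum of the lower limit of the distortion as $T\to\infty$, over all schemes with $\limsup m_T/T\le f_s$.

### B. Signals with Independent Coefficients

A *shape* is a pair $(\xi,V)$ of centered, square integrable real variables with $\mathbb E\xi^2=1$. It describes a normalized coefficient and its observed value. We assume the following.

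- **(A1)** The law of $V$ is the sum of a discrete measure and a measure of mass $d\in[0,1]$ with an almost everywhere continuous density $p$.
- **(A2)** The function $\phi(x)=\mathbb E[\xi|V=x]$ has a version that is strictly increasing on $\mathbb R$.

Without noise, $V=\xi$ and (A2) is automatic. If $V$ is $\xi$ plus independent Gaussian noise of variance $\tau^2>0$, both assumptions hold for every law of $\xi$. In that case $d=1$ and $\phi'(x)=\mathrm{Var}(\xi|V=x)/\tau^2$.

The number $d$ is the information dimension of $V$ [4]. We put $Z=\phi(V)$ and define its *variance proxy*

$$
v=\sup_{u\ne0}\frac{2}{u^2}\ln\mathbb Ee^{uZ}\in[0,\infty].
$$

We use the convention $0\cdot\infty=0$.

Fix finitely many shapes, indexed by $j$, and integrable spectra $S_j\ge0$. For each $T$, the signal and its observation are

$$
X=\sum_k\sqrt{\lambda_k}\,\xi_ke_k,\qquad X_\epsilon=\sum_k\sqrt{\lambda_k}\,V_ke_k .
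$$

The $e_k$ are orthonormal, the $\lambda_k>0$ are summable, and the pairs $(\xi_k,V_k)$ are independent with shapes $j(k)$. All of these may depend on $T$, subject to one condition.

- **(A3)** For every $j$ and every continuous $\psi$ with $|\psi(\lambda)|\le C\lambda$,
$$
\frac1T\sum_{k:j(k)=j}\psi(\lambda_k)\to\int\psi(S_j(f))\,df .
$$

Write $\sigma_X^2=\sum_j\int S_j$ and $\hat Z_k=\mathbb E[Z_k|U]$. The best decoder has distortion

$$
\frac1T\sum_k\lambda_k\big(1-\mathbb E\hat Z_k^2\big). \tag{4}
$$

**Example 1 (the model of [1]).** Consider a stationary Gaussian signal in independent stationary Gaussian noise. The error of any scheme is the error of the Wiener estimate plus the error in reproducing that estimate. The estimate has PSD $S=S_X^2/(S_X+S_\epsilon)$ and independent Gaussian Karhunen–Loève coefficients.

Their variances satisfy (A3) by the Kac–Murdock–Szegő theorem [17]. Unbounded $S$ is handled by truncation, which changes the covariance operator by an arbitrarily small multiple of $T$ in trace norm. Each sample is a linear combination of the coefficients plus a term independent of them, and we may condition on these terms. So, up to the additive Wiener error, this model is our case of one shape with $V=\xi\sim N(0,1)$.

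### C. The Distortion-Rate Function

For each shape define

$$
\gamma(r)=\sup\big\{\mathbb E(\mathbb E[Z|U])^2:I(V;U)\le r\big\},\qquad g(t)=\sup_{r\ge0}\Big\{\frac t2\gamma(r)-r\Big\}.
$$

The first supremum is over all channels from $V$ to $U$. Thus $\mathbb EZ^2-\gamma$ is the usual DRF of $Z$. The function $\gamma$ is concave, and $g$ is convex with $0\le g(t)\le t/2$.

An *allocation* is a family of measurable functions $r_j\ge0$ with $\sum_j\int r_j\le R$. The DRF of the signal given its whole observation is

$$
D_X(R)=\sigma_X^2-\sup\sum_j\int S_j(f)\,\gamma_j(r_j(f))\,df, \tag{5}
$$

where the supremum is over allocations.

We call $\theta>0$ a *water level* for $R$ if $-2\theta$ is a subgradient of the convex function $D_X$ at $R$. One exists for every $R>0$ if some shape with nonzero spectrum has $d_j>0$, since $D_X$ then never reaches its infimum. Minimizing $D_X(R')+2\theta R'$ separately at each frequency gives

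$$
D_X(R)+2\theta R=\sigma_X^2-2\theta\sum_j\int g_j(S_j/\theta)\,df. \tag{6}
$$

## IV. THE DISTORTION LIMIT FOR INDEPENDENT COEFFICIENTS

### A. Bounds on the ADX Distortion

**Definition 1.** Let $D^+(f_s,R)$ be the right side of (5), with the supremum restricted to allocations satisfying $\sum_jd_j\,\mu\{r_j>0\}\le f_s$.

**Definition 2.** For each shape fix a label $W$ such that, given $W$, the variable $V$ is normal with mean $a_W$ and variance $\tau_W^2\ge0$. The choice $W=V$ is always possible. Consider all joint laws in which

$$
V=a_W+\tau_W\big(\sqrt\rho\,N+\sqrt{1-\rho}\,N'\big),
$$

where:

- $\rho\in[0,1]$ is random and may depend on $W$;
- $N,N'$ are independent standard normals, independent of $(W,\rho)$;
- a finite-valued $U$ is generated from $(W,\rho,N)$.

Let $\iota=\iota(W,\rho)$ be the mutual information between $N$ and $U$ given the value of $(W,\rho)$. Taking the supremum over these laws, set

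$$
\bar g(t,\beta)=\sup\Big\{\frac t2\mathbb E(\mathbb E[Z|U])^2-I(W;U)-\mathbb E[\rho(\iota+\beta)]\Big\},
$$

and define

$$
D^-(f_s,R)=\sigma_X^2-\inf_{\theta>0,\ \beta\ge0}2\theta\Big[R+\beta f_s+\sum_j\int\bar g_j(S_j/\theta,\beta)\,df\Big].
$$

The variable $\rho$ plays the role of the fraction of a sample spent on one coefficient.

**Theorem 2 (achievability).** *Under (A1)–(A3), $D(f_s,R)\le D^+(f_s,R)$.*

**Theorem 3 (converse).** *Under (A1)–(A3), $D(f_s,R)\ge D^-(f_s,R)$ for every choice of labels.*

**Corollary 4.** *For a single shape $V=\xi\sim N(0,1)$ with a constant label, $D^-=D^+=D^\star$.*

With Example 1, this recovers the distortion formula of [1]. Our achieving sampler depends on $T$. For Gaussian signals, [1] shows in addition that a fixed filter bank comes arbitrarily close.

### B. Optimal Sampling Rate

Our main result locates the critical rate for all shapes.

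**Theorem 5 (optimal sampling rate).** *Assume (A1)–(A3). Let $\theta$ be a water level for $R>0$, and put*

$$
f_R=\sum_jd_j\,\mu\{f:v_jS_j(f)>\theta\}\in[0,\infty].
$$

*Then $D(f_s,R)=D_X(R)$ if $f_s\ge f_R$, and $D(f_s,R)>D_X(R)$ if $f_s<f_R$.*

We sketch the proof. A coefficient with $d>0$ receives positive rate exactly when $v\lambda>\theta$. Sampling these coefficients at their information dimension gives sufficiency. For necessity, we show that the optimal test channel of such a coefficient changes its conditional law on every interval. A nearly optimal code must imitate this change. By Proposition 1, it then needs one sample for almost every such coefficient that falls in the continuous part of its law.

### C. Discussion

A bitrate constraint saves samples only through coefficients that the optimal code ignores completely. A coefficient that is described coarsely costs as many samples as one that is recovered exactly.

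The ignored coefficients are selected by the variance proxy, which can be much larger than the variance. A weak coefficient is worth describing if it is occasionally large.

### D. Examples

Each example has a single shape with $d>0$.

**Example 2 (flat spectrum).** Let $S$ be constant on a band of measure $f_{\mathsf{Nyq}}$ and zero elsewhere, as for i.i.d. coefficients. By concavity and Proposition 7(ii) in the Appendix, the slope of $\gamma$ at any $r>0$ is less than $2v$. Hence $vS>\theta$ on the band, and $f_R=d\,f_{\mathsf{Nyq}}$ for every $R>0$. Adding Gaussian noise of any positive variance raises this rate to $f_{\mathsf{Nyq}}$.

**Example 3 (sparse coefficients, triangular spectrum).** Let $V=\xi$ be zero with probability $1-d$ and $N(0,1/d)$ otherwise. Then $\mathbb Ee^{uZ}=1-d+de^{u^2/(2d)}$, so $v=1/d$. For $S(f)=[1-|f|]^+$,

$$
f_R=2d\,[1-d\theta]^+<2d .
$$

Sparsity and the bitrate constraint both save samples here, as suggested in [1].

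**Example 4 (heavy tails).** For noiseless Laplace or finite-variance Student coefficients, $d=1$ and $v=\infty$. Hence $f_R=\mu\{S>0\}$ for every spectrum and every $R>0$.

## V. STATIONARY SIGNALS WITH JUMPS

### A. Setup

Stationary non-Gaussian processes usually do not have independent coefficients. We now consider the stationary process $X=G+J$, sampled without noise. Here $G$ is centered, stationary and Gaussian, with a bounded integrable PSD $S_G$, and

$$
J(t)=\iint x\,h(t-u)\,\big[\mathcal N(du,dx)-du\,\nu(dx)\big].
$$

The Poisson measure $\mathcal N$ has intensity $du\,\nu(dx)$ and is independent of $G$. We assume the following.

- **(B1)** $0<\int x^2\nu(dx)<\infty$.
- **(B2)** The pulse $h$ is real, and $|\hat h(f)|\le C(1+|f|)^{-1/2-\varepsilon}$ for some $\varepsilon>0$.
- **(B3)** The sets $\{S_G>0\}$ and $\{\hat h\ne0\}$ agree up to a null set. Their measure is the Landau rate $f_{\mathsf{Lnd}}\in(0,\infty]$.

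In this section $D_X$ is Shannon's DRF of the process. That is, $D_X(R)$ is the infimum of $T^{-1}\mathbb E\|X-\hat X\|^2$ over all $T$ and all joint laws with $I(X_{[0,T]};\hat X)\le TR$. It is convex. Since $X$ is mixing, it is approached by codes that see $X$ itself [18, Ch. 7].

### B. The Optimal Sampling Rate

**Theorem 6.** *Assume (B1)–(B3) and let $R>0$. Then $D(f_s,R)=D_X(R)$ if $f_s\ge f_{\mathsf{Lnd}}$, and $D(f_s,R)>D_X(R)$ if $f_s<f_{\mathsf{Lnd}}$.*

The idea is that a sampler below the Landau rate misses part of $G$. We add or delete single jumps within rare clusters, so that the jumps imitate the missed part while keeping their law. Applied to the modified jumps, the same code reproduces the original signal better. The side effects are small because a cluster of $L$ jumps has probability $e^{-O(L\ln L)}$, far above a Gaussian tail $e^{-cL^2}$.

**Example 5 (Ornstein–Uhlenbeck process).** Let $h(t)=e^{-t}\mathbf 1_{t\ge0}$ and $S_G=|\hat h|^2$. Without jumps, (2) gives a finite critical rate for every $R$. With any jump measure satisfying (B1), no finite sampling rate attains the DRF at any $R>0$.

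## VI. CONCLUSIONS

We determined the critical sampling rate for signals satisfying (A1)–(A3), a class that contains the Gaussian model of [1], and for stationary signals satisfying (B1)–(B3). In both classes, the saving due to a bitrate constraint depends on the tails of the signal as well as on its spectrum.

These results concern exact attainment of the DRF, and the positive losses given by our proofs can be very small. We have not determined $D(f_s,R)$ below the critical rate for non-Gaussian signals. We also have not treated adaptive samplers, noiseless singular continuous coefficients, or jump processes without a Gaussian part.

## APPENDIX: PROOFS

The positive constants $c,C$ may change from line to line. We use the Donsker–Varadhan inequality $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^F$.

### A. Proof of Proposition 1

Let $\Pi$ be the orthogonal projection onto $\ker A$, and let $s_k=b'(\zeta_k)/b(\zeta_k)$. Then $\mathbb Es_k=0$, $\mathbb Es_k^4<\infty$ and $|s_k|\le8/(1-|\zeta_k|)$. A hat denotes conditional expectation given $U$. Put $\varepsilon=(\Theta/n)^{1/8}$. Since $\Delta_k\le2$, we may assume $\varepsilon\le1$.

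*Integration by parts.* Let $\alpha_k=\alpha_k(\zeta_k,U)$ be Lipschitz in its first argument. Then

$$
\mathbb E\Big[\sum_k\Pi_{kk}\alpha_k'+\langle\Pi\alpha,s\rangle\,\Big|\,U\Big]=0. \tag{7}
$$

Indeed, for fixed $u$ the field $\big(\prod_ib(x_i)\big)\Pi\alpha(x,u)$, extended by zero, is Lipschitz, has compact support and takes values in $\ker A$. The set $\{U=u\}$ is invariant under translations in $\ker A$. Integrating along these directions shows that the divergence of the field has integral zero over this set, which is (7). Constant $\alpha$ gives $\Pi\hat s=0$.

*Decoupling.* Marton's inequality [13] states that a law $P$ on $\mathbb R^n$ and a product law $Q$ have a coupling with at most $\sqrt{n\,\mathrm{KL}(P\|Q)/2}$ differing coordinates in expectation. Apply it given $U$, and average. We obtain $\zeta^*$ with conditional law $\prod_kP_{\zeta_k|U}$ and

$$
\sum_k\mathbb P(\zeta_k\ne\zeta_k^*)\le\sqrt{n\Theta/2}.
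$$

Let $\alpha_k,\beta_k$ be functions of $(\zeta_k,U)$ with $\hat\alpha=\hat\beta=0$ and fourth moments at most $C$. Let $\alpha^*,\beta^*$ be their values at $\zeta^*$. By Cauchy–Schwarz,

$$
\mathbb E|\alpha-\alpha^*|^2\le C\sum_k\mathbb P(\zeta_k\ne\zeta_k^*)^{1/2}\le Cn\varepsilon^2,
$$

and likewise for $\beta$. Conditional independence gives $\mathbb E\langle\Pi\alpha^*,\beta^*\rangle=\sum_k\Pi_{kk}\mathbb E\alpha_k\beta_k$. Hence

$$
\Big|\mathbb E\langle\Pi\alpha,\beta\rangle-\sum_k\Pi_{kk}\mathbb E\alpha_k\beta_k\Big|\le Cn\varepsilon. \tag{8}
$$

Take $\alpha=\beta=s-\hat s$. Since $\Pi\hat s=0$, the first term is $\mathbb E\langle\Pi s,s\rangle=\sum_k\Pi_{kk}\mathbb Es_k^2$. The second is $\sum_k\Pi_{kk}(\mathbb Es_k^2-\mathbb E\hat s_k^2)$. Therefore

$$
\sum_k\Pi_{kk}\mathbb E\hat s_k^2\le Cn\varepsilon. \tag{9}
$$

*Stein's equation.* Let $b_{k,u}$ be the density of $\zeta_k$ given $U=u$. Let $\chi_k(\cdot,u)$ be $\mathrm{sign}(b_{k,u}-b)$ minus its mean under $b$, and put

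$$
\alpha_k(x,u)=\frac1{b(x)}\int_{-1}^x\chi_k(y,u)\,b(y)\,dy .
$$

Since $\int\chi_kb=0$ and $b$ decreases toward both endpoints, $|\alpha_k|\le2(1-|x|)$. Thus $\alpha_k'=\chi_k-\alpha_ks_k$ is bounded, and $\mathbb E[\alpha_k'+\alpha_ks_k]=\Delta_k$.

Because $\Pi\hat s=0$, we have $\mathbb E\langle\Pi\alpha,s\rangle=\mathbb E\langle\Pi(\alpha-\hat\alpha),s-\hat s\rangle$. Now (7), (8) and (9) give

$$
\sum_k\Pi_{kk}\Delta_k\le\sum_k\Pi_{kk}\mathbb E\hat\alpha_k\hat s_k+Cn\varepsilon\le Cn\sqrt\varepsilon .
$$

Finally, $\min\{\Delta_k,\kappa\}\le\kappa(1-\Pi_{kk})+\Pi_{kk}\Delta_k$ and $\sum_k(1-\Pi_{kk})\le m$. ∎

### B. Proof of Theorem 2

We use [4, Thm. 6]: if $V$ is a discrete-continuous mixture with continuous weight $d$, then for every $\varepsilon'>0$, $n$ independent copies of $V$ can be recovered from $(d+\varepsilon')n$ linear measurements with error probability tending to zero.

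Fix an allocation admissible in Definition 1, and fix $\varepsilon>0$. For each $j$, choose finitely many disjoint intervals $(a,a')$ with $0<a<a'\le(1+\varepsilon)a$. Choose them so that the frequencies where $S_j$ lies in none of them contribute at most $\varepsilon$ to $\int S_j$.

For one such interval, let $E=\{a<S_j<a',\ r_j>0\}$. Discard the interval if $E$ is null, and otherwise let $\bar r$ be the mean of $r_j$ on $E$. Concavity gives

$$
\int_ES_j\gamma_j(r_j)\le(1+\varepsilon)\,a\,\mu(E)\,\gamma_j(\bar r).
$$

By (A3), for large $T$ we can select $n=\lfloor(1-\varepsilon)T\mu(E)\rfloor$ coefficients of shape $j$ with $\lambda_k\in(a,a')$. The encoder recovers their values $V_k$ from $(d_j+\varepsilon')n$ samples. It then applies to the $Z_k$ a source code of rate $\bar r/(1-\varepsilon)$ and distortion at most $\mathbb EZ^2-\gamma_j(\bar r)+\varepsilon$.

The codewords may be taken of norm $O(\sqrt n)$. By uniform integrability, recovery failures then add $o(n)$ to the total squared error. So these coefficients contribute at least $an(\gamma_j(\bar r)-2\varepsilon)$ to $\sum_k\lambda_k\mathbb E\hat Z_k^2$.

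Over all intervals we use at most $TR$ nats and, for small $\varepsilon'$, at most $Tf_s$ samples. Apply (4), and let $T\to\infty$ and then $\varepsilon\to0$. ∎

### C. Proof of Theorem 3 and Corollary 4

We use the following inequality [14]. Suppose unit vectors $u_k$ and weights $\rho_k>0$ are such that $\sum_k\rho_ku_ku_k^{\mathsf T}$ is an orthogonal projection. Then every random vector $Y$ satisfies

$$
\sum_k\rho_k\,\mathrm{KL}\big(P_{\langle u_k,Y\rangle}\|N(0,1)\big)\le\mathrm{KL}\big(P_Y\|N(0,I)\big). \tag{10}
$$

Fix a scheme and consider its first $n$ coefficients. Generate their labels independently, and let $\mathbf W$ consist of $W_1,\dots,W_n$ and all $V_k$ with $k>n$. For $k\le n$ write $V_k=a_{W_k}+\tau_{W_k}Y_k$, where $Y$ is a standard normal vector independent of $\mathbf W$.

Given $\mathbf W$, the message is a function of $\Pi Y$, for an orthogonal projection $\Pi=\Pi(\mathbf W)$ of rank at most $m_T$. Put

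$$
\rho_k=\Pi_{kk},\qquad N_k=\frac{(\Pi Y)_k}{\sqrt{\rho_k}},\qquad N_k'=\frac{(Y-\Pi Y)_k}{\sqrt{1-\rho_k}},
$$

using a fresh standard normal when a denominator vanishes. Then $N_k$ is independent of $\mathbf W$, and $N_k'$ is independent of $(\mathbf W,N_k,U)$. So each $k$ gives a joint law allowed in Definition 2.

Apply (10) to the law of $Y$ given $(U,\mathbf W)$, with $u_k$ the normalized nonzero columns of $\Pi$. Averaging and using the convexity of divergence gives $I(Y;U|\mathbf W)\ge\sum_k\mathbb E[\rho_k\iota_k]$. Independence gives $I(\mathbf W;U)\ge\sum_{k\le n}I(W_k;U)$. Also $\sum_k\rho_k\le m_T$. Therefore

$$
TR+\beta m_T\ge\sum_{k\le n}\Big(\frac{\lambda_k}{2\theta}\mathbb E\hat Z_k^2-\bar g_{j(k)}(\lambda_k/\theta,\beta)\Big).
$$

The function $\bar g(\cdot,\beta)$ is convex and lies between $0$ and $t/2$, so (A3) applies to it. Let $n$ exhaust the coefficients, let $T\to\infty$, and use (4). This proves Theorem 3.

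For a Gaussian shape, $\gamma(r)=1-e^{-2r}$ and $g(t)=\frac12([t-1]^+-\ln^+t)$. With a constant label, $\mathbb E[V|U,\rho]=\sqrt\rho\,\mathbb E[N|U,\rho]$. Hence $\mathbb E(\mathbb E[V|U])^2\le\mathbb E[\rho\gamma(\iota)]$, and so $\bar g(t,\beta)\le[g(t)-\beta]^+$.

Take $\theta$ from (1). Choose $s_*\ge0$ with $S\ge s_*$ on $F^\star$ and $S\le s_*$ elsewhere, and put $\beta=g(s_*/\theta)$. Then

$$
D^-\ge\sigma_X^2-2\theta\Big[R+\int_{F^\star}g(S/\theta)\Big]=D^\star .
$$

The allocation $r=\frac12\mathbf 1_{F^\star}\ln^+(S/\theta)$ gives $D^+\le D^\star$. Since $D^-\le D\le D^+$, Corollary 4 follows. ∎

### D. Proof of Theorem 5

Let $\mathcal Q$ be the weakly compact set of laws on $\mathbb R$ with second moment at most one. For $t>0$ define

$$
\Lambda_{t,Q}(z)=\ln\int e^{t(zy-y^2/2)}Q(dy),\qquad \ell_y(z)=t(zy-y^2/2)-\Lambda_{t,Q}(z).
$$

Part (i) below is the classical duality of [11].

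**Proposition 7.** *Consider a shape with $d>0$.*

1. *(i) We have $g(t)=\max_{Q\in\mathcal Q}\mathbb E\Lambda_{t,Q}(Z)$. Every maximizer satisfies $\mathbb Ee^{\ell_y(Z)}\le1$ for all real $y$.*
2. *(ii) If $tv\le1$, then $t\gamma(r)/2<r$ for all $r>0$.*
3. *(iii) Let $t$ range over a compact subset of $(1/v,\infty)$, $z$ over a bounded set, and $Q$ over the maximizers for $t$. Then $\Lambda_{t,Q}''(z)$ is bounded below by a positive constant.*

*Proof.* (i) On $\mathcal Q$ we have $-t(|z|+\frac12)\le\Lambda_{t,Q}(z)\le tz^2/2$. By dominated convergence, $\mathbb E\Lambda_{t,Q}(Z)$ is continuous in $(t,Q)$.

For any channel, let $Q\in\mathcal Q$ be the law of $\hat Z=\mathbb E[Z|U]$. The Donsker–Varadhan inequality, applied given $V$, yields

$$
\frac t2\mathbb E\hat Z^2-I(V;U)\le\mathbb E\Lambda_{t,Q}(Z). \tag{11}
$$

Conversely, let $Q$ have finite second moment, and draw $Y$ from $e^{\ell_y(Z)}Q(dy)$. Then $I(V;Y)\le\mathbb E\ell_Y(Z)$, so

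$$
\mathbb E\Lambda_{t,Q}(Z)\le t\,\mathbb E[ZY-Y^2/2]-I(V;Y)\le g(t).
$$

This proves the formula for $g$. Mixing a maximizer with a point mass at $y$ gives $\varepsilon^{-1}\mathbb E\ln(1-\varepsilon+\varepsilon e^{\ell_y(Z)})\le0$. Let $\varepsilon\downarrow0$ and use monotone convergence.

(ii) If $tv\le1$, then $\mathbb Ee^{\Lambda_{t,Q}(Z)}\le1$ for all $Q$. By Jensen's inequality, $g(t)=0$, and every maximizer has $\Lambda_{t,Q}(Z)=0$ almost surely. Now $Z$ takes infinitely many values, and $\Lambda_{t,Q}$ is strictly convex unless $Q$ is a point mass. So the only maximizer is the point mass at zero.

Suppose $t\gamma(r)/2=r>0$, and take channels approaching $\gamma(r)$. By (11) and compactness, $\hat Z\to0$ in law. The variables $\hat Z^2\le\mathbb E[Z^2|U]$ are uniformly integrable, so $\gamma(r)=0$, a contradiction.

(iii) If $g(t)=0$, the point mass at zero is a maximizer, and (i) gives $tv\le1$. So $g>0$ on the given range of $t$. No point mass is a maximizer there, because a point mass at $y$ has value $-ty^2/2$.

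The pairs $(t,Q)$ in question form a compact set. The function $\Lambda_{t,Q}''(z)$ is jointly continuous. It is positive, being $t^2$ times the variance of a tilt of $Q$. The claim follows. ∎

We now prove the theorem. For any scheme, put $t_k=\lambda_k/\theta$ and

$$
\Gamma=TR-\sum_k\Big(\frac{t_k}2\mathbb E\hat Z_k^2-g_{j(k)}(t_k)\Big).
$$

The $k$th summand is at most $I(V_k;U)$, so $\Gamma\ge0$. By (4), (6) and (A3), the distortion equals

$$
D_X(R)+2\theta\,\Gamma/T+o(1). \tag{12}
$$

In particular, $D(f_s,R)\ge D_X(R)$.

**Sufficiency.** Take a sequence of allocations approaching the supremum in (5). By (6),

$$
\sum_j\int\Big[g_j(S_j/\theta)-\frac{S_j}{2\theta}\gamma_j(r_j)+r_j\Big]df\to0,
$$

and the integrands are nonnegative.

Let $d_j>0$ and consider the set where $0<v_jS_j\le\theta$. By Proposition 7(ii), the integrand there is a convex function of $r_j$ that vanishes only at zero. Along a subsequence, $r_j\to0$ almost everywhere on this set. Also $\gamma_j(r)\le\min\{1,2v_jr\}$.

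By dominated convergence, setting $r_j=0$ on $\{v_jS_j\le\theta\}$ changes the distortion by $o(1)$. The new allocations are admissible in Definition 1 whenever $f_s\ge f_R$. Theorem 2 gives $D(f_s,R)\le D_X(R)$.

**Necessity.** Let $f_s<f_R$. By (12), it suffices to prove $\Gamma\ge cT$ for large $T$, with $c$ independent of the scheme.

*Step 1: labels.* For the shapes with $d_j>0$, choose $\theta/v_j<\lambda_j^-<\lambda_j^+<\infty$ such that

$$
\sum_jd_j\,\mu\{\lambda_j^-<S_j<\lambda_j^+\}>f_s .
$$

Let $\mathcal K$ be the set of coefficients of these shapes with $\lambda_k$ in the corresponding open interval. Its size $n$ is $O(T)$.

For each such shape, put $q(x)=\mathbf 1_{|x|\le M}\inf_{|u-x|<\delta}p(u)$. Then

$$
\int q(x)\,\delta^{-1}b\big((u-x)/\delta\big)\,dx\le p(u)\quad\text{for all }u.
$$

Hence $V$ can be coupled with a label $W$ as follows. With probability $\int q$, the label declares the coefficient *free* and gives a center $x\in[-M,M]$; given this label, $V=x+\delta\zeta$ with $\zeta\sim b$. Otherwise the label reveals $V$.

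Generate such labels independently for $k\in\mathcal K$, and put $W_k=V_k$ for the other $k$. Let $\mathbf W$ collect all labels, and let $K\subset\mathcal K$ be the set of free coefficients. By (A1), $\int q\to d$ as $\delta\downarrow0$ and $M\uparrow\infty$. By (A3), we can therefore fix $\delta,M$ so that

$$
\mathbb E|K|\ge m_T+cT\quad\text{for large }T. \tag{13}
$$

*Step 2: the posterior is close to a product of tilted laws.* For $k\in\mathcal K$, take a maximizer at $t_k$, with associated functions $\ell_{k,y}$. Put

$$
a_k(w,y)=\ln\mathbb E\big[e^{\ell_{k,y}(Z_k)}\,\big|\,W_k=w\big].
$$

Since $\mathbb Ee^{a_k(W_k,y)}\le1$, the Donsker–Varadhan inequality gives $I(W_k;U)\ge\mathbb Ea_k(W_k,\hat Z_k)$.

For free $k$ with center $x$, define the probability density $b_k^*=be^{F_k}$, where

$$
F_k(\zeta)=\ell_{k,\hat Z_k}\big(\phi(x+\delta\zeta)\big)-a_k(W_k,\hat Z_k).
$$

Let

$$
\Gamma(\mathbf W)=\mathbb E\Big[\mathrm{KL}\Big(P_{\zeta_K|U,\mathbf W}\,\Big\|\,\prod_{k\in K}b_k^*\Big)\,\Big|\,\mathbf W\Big].
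$$

For revealed coefficients $\ell_{k,\hat Z_k}(Z_k)=a_k(W_k,\hat Z_k)$. Therefore

$$
I(V;U|\mathbf W)=\mathbb E\Gamma(\mathbf W)+\sum_{k\in\mathcal K}\mathbb E\big[\ell_{k,\hat Z_k}(Z_k)-a_k(W_k,\hat Z_k)\big].
$$

Moreover, $\mathbb E\ell_{k,\hat Z_k}(Z_k)=\frac{t_k}2\mathbb E\hat Z_k^2-g_{j(k)}(t_k)$. For $k\notin\mathcal K$, the same expression is a lower bound on $I(W_k;U)$. Substituting in $TR\ge\sum_kI(W_k;U)+I(V;U|\mathbf W)$ gives

$$
\mathbb E\Gamma(\mathbf W)\le\Gamma. \tag{14}
$$

*Step 3: each tilted law is far from $b$.* Take one point from each of $[-\frac57,-\frac37]$, $[-\frac17,\frac17]$ and $[\frac37,\frac57]$. Their images $z_1<z_2<z_3$ under $\zeta\mapsto\phi(x+\delta\zeta)$ lie in a fixed bounded set. The consecutive gaps are at least some $\eta>0$, uniformly in the points and in $|x|\le M$. Indeed, each gap contains an increment of the strictly increasing function $\phi$ over a cell of a fixed finite grid.

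By Proposition 7(iii), $\ell_{k,y}''\le-\kappa_0<0$ on the relevant range, uniformly in $k\in\mathcal K$ and $y$. So the middle value of $F_k$ exceeds a convex combination of the outer two by at least $\kappa_0\eta^2/2$.

This holds for every choice of the three points. Hence $|F_k|\ge\kappa_0\eta^2/4$ throughout at least one of the three intervals. Consequently

$$
\|b_k^*-b\|_1\ge\kappa \tag{15}
$$

for a constant $\kappa>0$ independent of $T$, $k$, $U$ and $\mathbf W$.

*Step 4: counting.* Condition on $\mathbf W$. The $\zeta_k$, $k\in K$, are independent with density $b$, and $U$ is a function of at most $m_T$ linear forms in them.

By the chain rule, $\Gamma(\mathbf W)$ is the quantity $\Theta$ of Proposition 1 plus the sum of the expected divergences of $P_{\zeta_k|U,\mathbf W}$ from $b_k^*$. Let $\varepsilon_k$ be the corresponding expected $L^1$ distances. Pinsker's inequality gives $\sum_k\varepsilon_k\le\sqrt{2n\Gamma(\mathbf W)}$, and (15) gives $\min\{\Delta_k,\kappa\}\ge\kappa-\varepsilon_k$. By Proposition 1,

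$$
\kappa|K|\le\kappa m_T+C_0n^{15/16}\Gamma(\mathbf W)^{1/16}+\sqrt{2n\Gamma(\mathbf W)} .
$$

Take expectations, and use Jensen's inequality, (13) and (14). Since $n=O(T)$, we obtain $\Gamma\ge cT$. ∎

### E. Proof of Theorem 6

Let $-2\theta\le0$ be a subgradient of $D_X$ at $R$. By the definition of $D_X$, every finite-valued $\hat X$ jointly distributed with $X$ satisfies

$$
\mathbb E\|X-\hat X\|^2+2\theta H(\hat X)\ge T\big(D_X(R)+2\theta R\big). \tag{16}
$$

In particular, $D(f_s,R)\ge D_X(R)$.

**Sufficiency.** Let $f_s\ge f_{\mathsf{Lnd}}$, and sample the leading $\lfloor Tf_s\rfloor$ Karhunen–Loève coefficients. By the Kac–Murdock–Szegő theorem, that is, (A3) for the eigenvalues, the resulting projection $X_0$ has $\mathbb E\|X-X_0\|^2=o(T)$. Encode $X_0$ by its nearest word in a good codebook for $X$. The error is at most the distance from $X$ to the codebook plus $2\|X-X_0\|$, so $D_X(R)$ is attained.

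**Necessity.** Suppose $D(f_s,R)=D_X(R)$, and fix $f_s<f'<f_{\mathsf{Lnd}}$. Along some sequence $T\to\infty$, there are schemes with $m_T\le Tf'$ and

$$
\mathbb E\|X-\hat X\|^2=TD_X(R)+o(T).
$$

Repeated bisection of an interval of positive $\nu$-measure away from zero gives $x_0\ne0$ with $\nu([x_0-\Delta,x_0+\Delta])\ge c\Delta$ for small $\Delta$. Rescaling $h$ and the jumps, we assume $x_0=1$. Write $h_u=h(\cdot-u)$. By (B2), $\|h_u-h_{u'}\|\le C|u-u'|^\alpha$ for some $\alpha\in(0,1]$.

The constants below depend on neither $T$ nor the integer $L$ of Step 2.

*Step 1: the missed Gaussian part.* Since $G$ and $J$ are independent, the sample vector splits as $Y^G+Y^J$, with terms in their respective closed linear spans. The process $G^\perp=G-\mathbb E[G|Y^G]$ is independent of $(Y^G,\mathcal N)$. Its covariance operator is bounded by $\|S_G\|_\infty$. We can write

$$
X-\hat X=G^\perp+r(Y^G,\mathcal N).
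$$

Put $\psi(u)=\langle G^\perp,h_u\rangle$. The stationary process $u\mapsto\int_{\mathbb R}G(t)h_u(t)\,dt$ has PSD $S_G|\hat h|^2$. By (B3) and the Kac–Murdock–Szegő theorem, at least $(f'+c)T$ of its Karhunen–Loève eigenvalues on $[0,T]$ exceed $c$. Hence every approximation of it in a fixed space of dimension $m_T$ has mean squared error at least $cT$.

The function $u\mapsto\langle\mathbb E[G|Y^G],h_u\rangle$ is such an approximation. Restricting the integral over $t$ to $[0,T]$ changes the process by $o(T)$ in mean squared norm, since $S_G$ is bounded and $h\in L^2$. Thus $\int_0^T\mathbb E\psi(u)^2du\ge cT$.

The integrand is bounded. So some translate of the integers contains $n\asymp T$ points $u_k\in[0,T]$ with $\mathbb E\psi(u_k)^2\ge c$. Write $h_k=h_{u_k}$. By (B2), $\sup_f\sum_{i\in\mathbb Z}|\hat h(f+i)|^2<\infty$. The covariance matrix $\Sigma$ of $(\psi(u_k))_k$ is therefore bounded by $BI$ for a constant $B$.

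With a fresh standard normal vector $\zeta^0$, set

$$
\zeta=B^{-1/2}(\psi(u_k))_k+(I-\Sigma/B)^{1/2}\zeta^0,\qquad w_k=\mathbb E[\zeta_kG^\perp].
$$

Then $\zeta$ is standard normal and independent of $(Y^G,\mathcal N)$. Moreover,

$$
\mathbb E[G^\perp|\zeta]=\sum_k\zeta_kw_k,\qquad\|w_k\|\le C,\qquad\langle w_k,h_k\rangle\ge c_1>0. \tag{17}
$$

Fix $M=(\|h\|_{L^2(\mathbb R)}^2+2)/(2c_1)$. Put $q=\mathbb P(\zeta_1>M)$ and $q'=\mathbb E[\zeta_1;\zeta_1>M]$.

*Step 2: modifying the jumps without changing their law.* Let $L$ be a large integer and $\Delta=L^{-1/\alpha}$. Consider the disjoint cells $[u_k,u_k+\Delta]\times[1-\Delta,1+\Delta]$. A point $(u,x)$ of the $k$th cell contributes to $J$ a pulse $xh_u$ within $C/L$ of $h_k$.

The number $n_k$ of points of $\mathcal N$ in this cell is Poisson, with mean between $c\Delta^2$ and $1$. Its probabilities $\pi_i$ are nonincreasing in $i$. Put

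$$
\delta=\pi_{2L},\qquad\omega_i=[\min\{i,2L-i\}]^+/L .
$$

Modify each cell, using independent extra randomness:

- If $\zeta_k>M$ and $n_k=i-1$, then with probability $\delta\omega_i/\pi_{i-1}$ add a point drawn from the normalized intensity of the cell.
- If $\zeta_k<-M$ and $n_k=i$, then with probability $\delta\omega_i/\pi_i$ delete a uniformly chosen point.

Call the result $\mathcal N'$, with counts $n_k'$. The transitions $i-1\to i$ and $i\to i-1$ both have probability $q\delta\omega_i$, so the counts keep their law. Given $\zeta$ and the old and new counts, the points of $\mathcal N'$ in each cell are independent draws from its normalized intensity. The cells are independent. Hence $(Y^G,\mathcal N')$ has the law of $(Y^G,\mathcal N)$.

Let $\epsilon_k=n_k'-n_k$. Since $\sum_i\omega_i=L$, the probability of a move is $p=2q\delta L$. As $L\to\infty$,

$$
p\to0,\qquad\ln(1/p)\le CL\ln L. \tag{18}
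$$

Let $J'$, $\hat X'$ and $r'$ be computed from $(Y^G,\mathcal N')$. Then

$$
J'-J=\sum_k\epsilon_k(h_k+\eta_k),\qquad\|\eta_k\|\le C/L .
$$

The summands are independent. They are centered because added and deleted points have the same law.

We have $X-\hat X'=G^\perp-(J'-J)+r'$, and $r'$ has the law of $r$. Therefore

$$
\mathbb E\|X-\hat X'\|^2-\mathbb E\|X-\hat X\|^2=E_1+2E_2, \tag{19}
$$

where

$$
E_1=\mathbb E\|J'-J\|^2-2\,\mathbb E\langle G^\perp,J'-J\rangle,\qquad E_2=\mathbb E\langle G^\perp-(J'-J),r'\rangle .
$$

Whenever a move occurs, $\zeta_k\epsilon_k\ge M$. So (17) and the choice of $M$ give, for large $L$,

$$
E_1\le np\big[(\|h\|_{L^2(\mathbb R)}+C/L)^2-2M(c_1-C/L)\big]\le-np. \tag{20}
$$

*Step 3: a consequence of near optimality.* Let $\Phi$ be a finite-valued random element of $L^2[0,T]$, jointly distributed with $(Y^G,\mathcal N')$. We claim that

$$
(\mathbb E\langle\Phi,r'\rangle)^2\le\big(2\theta H(\Phi)+o(T)\big)\,\mathbb E\|\Phi\|^2. \tag{21}
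$$

Add a fresh independent copy of $G^\perp$ to $\mathbb E[G|Y^G]+J'$. The sum has the law of $X$. Reproduce it by $\hat X'+a\Phi$, which has entropy at most $TR+H(\Phi)$. The mean squared error is

$$
TD_X(R)+o(T)-2a\,\mathbb E\langle\Phi,r'\rangle+a^2\,\mathbb E\|\Phi\|^2 .
$$

Apply (16) and optimize over real $a$ to obtain (21).

*Step 4: bounding $E_2$.* The process $G^\perp-\sum_k\zeta_kw_k$ is independent of $r'$, so

$$
E_2=\sum_k\mathbb E\langle\zeta_kw_k-\epsilon_kh_k,r'\rangle-\mathbb E\Big\langle\sum_k\epsilon_k\eta_k,r'\Big\rangle. \tag{22}
$$

Count the moves into and out of state $i$, and use $\mathbb E[\zeta_k;n_k=i]=0$. This gives

$$
\mathbb E[\epsilon_k;n_k'=i]=q\delta(\omega_i-\omega_{i+1}),\qquad
\mathbb E[\zeta_k;n_k'=i]=2q'\delta(\omega_i-\omega_{i+1}).
$$

Using fresh randomness, define $\sigma_k$ as follows. If $n_k'=i<2L$, let $\sigma_k=L(\omega_i-\omega_{i+1})\in\{-1,1\}$ with probability $\delta/\pi_i$. In all other cases let $\sigma_k=0$. The $\sigma_k$ are independent and symmetric, with $\mathbb P(\sigma_k\ne0)=p/q$.

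By Step 2, the conditional law of $(\zeta_k,\epsilon_k)$ given $(Y^G,\mathcal N')$ depends only on $n_k'$. So the first term in (22) equals $\mathbb E\langle\Phi_1,r'\rangle$, where

$$
\Phi_1=\frac1L\sum_k\sigma_k(2q'w_k-qh_k).
$$

For the second term, round each added or deleted point to a grid of mesh at most $p^{1/\alpha}$ in its cell, with at most $Cp^{-2/\alpha}$ points. This replaces $\eta_k$ by $\tilde\eta_k$, where $\|\tilde\eta_k\|\le C/L$ and $\|\eta_k-\tilde\eta_k\|\le Cp$. Let $\Phi_2=\sum_k\epsilon_k\tilde\eta_k$.

The rounding errors $\epsilon_k(\eta_k-\tilde\eta_k)$ are independent and centered, so their sum has mean squared norm at most $Cnp^3$. Since $\mathbb E\|r'\|^2\le Cn$, they contribute at most $Cnp^{3/2}$ to $|E_2|$.

Each of $\Phi_1,\Phi_2$ is a sum of $n$ independent centered terms. Each term has norm at most $C/L$, is nonzero with probability at most $Cp$, and takes at most $Cp^{-2/\alpha}$ values. By (18),

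$$
\mathbb E\|\Phi_i\|^2\le Cnp/L^2,\qquad H(\Phi_i)\le CnpL\ln L .
$$

For fixed $L$, (21) now gives

$$
|E_2|\le Cnp\Big(\sqrt{\frac{\ln L}{L}}+\sqrt p\Big)+o(T).
$$

Fix $L$ so large that this is at most $np/4+o(T)$. By (19) and (20),

$$
\mathbb E\|X-\hat X'\|^2\le TD_X(R)-np/2+o(T).
$$

But $H(\hat X')\le TR$, $n\asymp T$, and $p>0$ is fixed. This contradicts (16). ∎
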